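# The diagonal strategy Partition $2^n$ can be slower than a uniform grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the two traditional partition strategies of diagonal Lipschitz global optimization are compared in the worst case. With Bisection, accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-n})$ trials, as with a uniform grid. It is shown that Partition $2^n$ misses this order in every dimension $n\ge2$. In the plane its exact order is $\varepsilon^{-2}\ln\ln(1/\varepsilon)$. For each $n\ge3$, a single function is constructed that requires at least $\varepsilon^{-(1+\delta)n}$ trials for all small $\varepsilon$, where $\delta>0$ does not depend on $n$. The results hold both for local tuning and for the global estimate of the Lipschitz constant, whatever the reliability parameters.

**Key Words:** global optimization, diagonal approach, partition strategies, worst-case complexity.

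## 1 Introduction

Diagonal algorithms were proposed by Pintér [6, 7] for the problem

$$f^*=\min_{x\in D}f(x),\qquad |f(x')-f(x'')|\le L\|x'-x''\|,$$

where the norm is Euclidean. Here we take $D=[0,1]^n$ and $n\ge2$. These algorithms choose a cell of the current partition of $D$, find a point on its main diagonal by the univariate rule of Piyavskii [8], and cut the cell through this point. Two strategies are traditional:

- Bisection, which cuts only the longest edge;
- Partition $2^n$, which cuts in all $n$ directions.

Kvasov, Pizzuti and Sergeyev [4] combined both strategies with local tuning, established convergence conditions, and found experimentally that Bisection is faster. Sergeyev [9] (see also [10]) showed that both strategies make redundant trials. Repeated evaluations, however, cost only a factor depending on $n$. We ask whether the choice of strategy can change the *order* of the number of trials.

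The natural benchmark is the order $\varepsilon^{-n}$ of the uniform grid, which is optimal in the worst case [11]. This order and finer bounds depending on $f$ are known for Piyavskii's method [2, 3] and for tree methods [1, 5]. The latter analyses assume a regular hierarchy of cells fixed in advance. They do not apply to Partition $2^n$, where the shapes of the cells depend on $f$. To my knowledge, the worst case of this strategy has not been studied.

In this paper it is proved that Partition $2^n$ loses to the grid by a factor $\Theta(\ln\ln(1/\varepsilon))$ for $n=2$ and by a power of $1/\varepsilon$ for $n\ge3$. The reason can be seen in the plane. A peak of small height $h$ excludes an area of order $h^2$ from the search. But it displaces the cuts during about $\ln(1/h)$ generations, and each displacement adds a term of order $h^2$ to the sum of the squared diagonals. Thus a very small peak creates more work than it saves.

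## 2 The algorithm and upper bounds on the number of trials

For a cell $Q=[a,b]$ we call $a$ and $b$ its *ends*. We denote its volume by $|Q|$ and put

$$d(Q)=\|b-a\|,\qquad s(Q)=\frac{f(b)-f(a)}{d(Q)}.$$

Let $\lambda(Q)$ be the largest $|s|$ among the parent of $Q$ and all children of this parent, with $\lambda(D)=|s(D)|$. The parameters are $r>1$, $\hat r>1$, $C\ge0$ and $0<\xi\le L$; the method of [4] has $\hat r=4$. Starting from the single cell $D$, iteration $l=1,2,\dots$ is as follows.

**Step 1.** Let $\mu$ and $d^{\max}$ be the maxima of $\lambda$ and $d$ over the current cells, and let $\nu_l=\max\{\mu,\xi\}$. Give each current cell the characteristic

$$R(Q)=\tfrac12\big(K(Q)d(Q)-f(a)-f(b)\big).$$

Here $K(Q)=(r+C/l)\nu_l$ for the global estimate, and $K(Q)=(r+C/l)\max\{\lambda(Q),\mu d(Q)/d^{\max},\xi\}$ for local tuning.

**Step 2.** Choose a cell $Q$ with the largest characteristic, resolving ties by any fixed rule. Stop if $d(Q)\le\varepsilon\sqrt n$.

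**Step 3.** Compute

$$\hat K_l=(\hat r+C/l)\nu_l,\qquad y=s(Q)/\hat K_l,\qquad t=(1-y)/2.$$

Cut $Q$ through $x=a+t(b-a)$ by the chosen strategy, and evaluate $f$ at the ends of the new cells.

Let us record some elementary properties. Put $\sigma=1/\hat r$ and $\tau_\pm=(1\pm\sigma)/2$. Then $|y|\le\sigma$, so $t,1-t\in[\tau_-,\tau_+]$. Since $r\max\{|s(Q)|,\xi\}\le K(Q)\le(r+C)L$, we have

$$c_-d(Q)-\min\{f(a),f(b)\}\le R(Q)\le c_+d(Q)-\tfrac12\big(f(a)+f(b)\big),\tag{1}$$

where $c_-=(r-1)\xi/2$ and $c_+=(r+C)L/2$. We write $\Lambda=c_+/c_-$.

Under Partition $2^n$, $s(Q)$ is a convex combination of $s([a,x])$ and $s([x,b])$. Hence $\mu$ is the largest $|s|$ seen so far, and $\nu_l\in[\xi,L]$ does not decrease. For $n=2$, the four children $Q'$ of $Q$ satisfy

$$\sum d(Q')^2=2\big(t^2+(1-t)^2\big)d(Q)^2=(1+y^2)\,d(Q)^2.\tag{2}$$

Denote by $N_B(f,\varepsilon)$ and $N_P(f,\varepsilon)$ the numbers of trials for the two strategies. Their suprema over all $L$-Lipschitz $f$ are $N_B(\varepsilon)$ and $N_P(\varepsilon)$. Different current cells have different lower ends, so the numbers of trials, distinct trial points and subdivisions all have the same order.

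Unless stated otherwise, positive constants $c$ and the constants in $O(\cdot)$ depend only on $n$, $L$ and the parameters. The *generation* of a cell is the number of its ancestors, and $u_+=\max\{u,0\}$.

**Theorem 1.** *$N_B(\varepsilon)=\Theta(\varepsilon^{-n})$ and $N_P(\varepsilon)=O(\varepsilon^{-n\ln2/\ln(1/\tau_+)})$.*

**Proof.** By induction, the shortest edge of a Bisection cell is at least $\tau_-$ times the longest. Thus all final cells have volume at least $c\varepsilon^n$. For $f\equiv0$, (1) shows that all final cells have $d\le\Lambda\varepsilon\sqrt n$, which gives the lower bound. Under Partition $2^n$ there are at most $2^{nk}$ cells of generation $k$, and they can be subdivided only if $\tau_+^k>\varepsilon$. $\Box$

Smooth problems with interior solutions cause no difficulty: for them both strategies satisfy the integral bound of [1, 3].

**Theorem 2.** *Let $\nabla f$ be Lipschitz and let all global minimizers be interior. Suppose that in the infinite run $\max R\ge-f^*$ from some iteration on, as happens under the convergence condition of [4]. Then either strategy makes*

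$$O\Big(\int_D(f(x)-f^*+\varepsilon)^{-n}\,dx\Big)$$

*trials, with a constant depending also on $f$.*

**Proof.** By (1), $f-f^*=O(d(Q))$ on every subdivided cell $Q$. Also $\|\nabla f\|^2=O(f-f^*)$: near the minimizers this follows by taking a gradient step, and elsewhere by compactness. Hence $|y|=O(\sqrt{d(Q)})$.

Under Partition $2^n$, the sums of $|y|$ along chains of nested cells are therefore bounded, and so are the ratios of edges. Thus $|Q|\ge c\,d(Q)^n$ for both strategies, and the number of subdivisions is $O(\int_D\sum_{Q\ni x}d(Q)^{-n}dx)$. For almost every $x$, the diagonals in this sum decrease geometrically and are at least $c(f(x)-f^*+\varepsilon)$. $\Box$

To treat all Lipschitz functions in the plane, we adapt the classical fact that a step of Piyavskii's method at least halves the gap between $f^*$ and the lower bound on an interval. Put $\kappa=\tau_-^2$ and

$$g(z)=\begin{cases}1-z,&0\le z\le1-\kappa,\\ \kappa\,e^{(1-\kappa-z)/\kappa},&z\ge1-\kappa.\end{cases}$$

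This function is positive and decreasing, and both $g$ and $\ln g$ are Lipschitz.

**Lemma 1.** *Let $u,v,w\ge0$, $|v-u|\le\sigma$, $\tau=(1+v-u)/2$ and $w\ge u-\sigma(1-\tau)$. Then $\tau g((v+w)/\tau)\le g(u+v)/2$.*

**Proof.** Put $z=u+v$ and $z'=(v+w)/\tau$, so that $\tau(z'-\sigma)\ge z-\sigma$.

If $z\ge1-2\kappa$, then $z-\sigma\ge(1-\sigma)\tau_+$, whence $z'-z\ge(z-\sigma)(1/\tau_+-1)\ge2\kappa$. Therefore $g(z')\le g(z+2\kappa)=g(z+\kappa)/e\le g(z)/2$.

If $z<1-2\kappa$, then $g(z)/2=(1-z)/2>\kappa$. Either $g(z')\le\kappa$, or $\tau g(z')=\tau-v-w\le(1-z)/2$. $\Box$

**Theorem 3.** *For $n=2$, $N_P(\varepsilon)=O(\varepsilon^{-2}\ln\ln(1/\varepsilon))$.*

**Proof.** Let $z_l^*$ be the least value found before iteration $l$. It is attained at an end of a current cell, so $\max R\ge-z_l^*$ by (1).

Let $Q=[a,b]$, with diagonal $d$ and shorter edge $\omega$, be subdivided at iteration $l$. From (1) and $z_{l+1}^*\ge z_l^*-Ld$ we get

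$$h=h(Q):=\max\{f(a),f(b)\}-z_{l+1}^*=O(d).\tag{3}$$

Put $G(Q)=h\min\{h,\omega\}$ and $M=L/\tau_-$. For any cell, in terms of its own $a,b,d,\omega$, define

$$\rho(Q;z^*,K)=d\cdot g\left(\frac{(f(a)-z^*-M\omega)_++(f(b)-z^*-M\omega)_+}{Kd}\right).$$

Let $K=\hat K_l$ and $\Delta=\nu_{l+1}-\nu_l$. Let $\rho$ and $\rho'$ be the values of $\rho(\,\cdot\,;z^*_{l+1},K)$ on $Q$ and on a child of $Q$. By (3), the arguments of $g$ are $O(1)$, so $cd\le\rho\le d$. We start by showing that the sum over the four children satisfies

$$\sum\rho'^2\le e^{O(\Delta)}\rho^2+O(G(Q)).\tag{4}$$

We may assume that $z^*_{l+1}=0$. If $h\le M\omega$, then $\rho=d$, and (4) follows from (2), $g\le1$ and $|y|d\le h/K$.

Let now $h>M\omega$, so that $h\omega=O(G(Q))$. Call a child *upper* if it takes the part of the longer edge adjacent to $b$, and *lower* otherwise. Put $\tau=(1+y)/2$. The ends $a',b'$ of an upper child are within $\omega$ of $x$ and $b$, respectively. Its squared diagonal is $\tau^2d^2$ or $\tau^2d^2-y\omega^2$, so

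$$d'=\tau d+O(h\omega/d).$$

Symmetric statements hold for the lower children.

*Case $h\le\tau_-Kd/2$.* Put $U=(f(a)-M\omega)_+/K$ and $V=(f(b)-M\omega)_+/K$. Then $\rho=d-U-V$ and $yd=V-U+2\eta$ with $\eta=O(\omega)$. An upper child has shorter edge $\omega'\le\tau_+\omega$, so

$$f(b')-M\omega'\ge f(b)-L\omega-M\tau_+\omega=f(b)-M\omega.$$

Since $V/d'\le1/2$, it follows that

$$\rho'\le d'-V=\rho/2+\eta+O(h\omega/d).$$

For the lower children the same holds with $-\eta$. Squaring and adding gives $\sum\rho'^2\le\rho^2+4\eta^2+O(h\omega)$, and $\eta^2=O(h\omega)$.

*Case $h>\tau_-Kd/2$.* Put $u=f(a)/(Kd)$, $v=f(b)/(Kd)$ and $w=f(x)/(Kd)+\Delta/K$. Since $|s([a,x])|\le\nu_{l+1}$ and $\nu_l/K\le\sigma$, Lemma 1 applies. For an upper child it gives

$$\rho'=\tau d\,g\big((v+w)/\tau\big)+O(\omega+\Delta d)\le\rho/2+O(\omega+\Delta d).$$

The lower children are symmetric. As $d=O(h)$ and $d=O(\rho)$, inequality (4) follows again.

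Now give each subdivided cell the weight

$$\Phi(Q)=e^{-A\nu_l}\rho(Q;z_{l+1}^*,\hat K_l)^2=\Theta(d(Q)^2),$$

where $A$ is a large constant. If a child is subdivided at iteration $l'>l$, then $z^*_{l'+1}\le z^*_{l+1}$ and $\hat K_{l'}\le K\nu_{l'}/\nu_l$. Passing to these new parameters multiplies $\rho'$ by at most $e^{O(\nu_{l'}-\nu_l)}$. Also $\Delta\le\nu_{l'}-\nu_l$. Thus, for $A$ large enough, (4) shows that the subdivided children of $Q$ have total weight at most $\Phi(Q)+O(G(Q))$.

Consequently, every family of non-overlapping subdivided cells satisfies

$$\sum d(Q)^2=O(1+\Sigma),\tag{5}$$

where $\Sigma$ is the sum of $G(Q)$ over all subdivided cells.

Let us estimate $\Sigma$. Put $H=2+\ln(1/\varepsilon)$; there are $O(H)$ generations. A cell with $h\le d/H$ has $G(Q)\le\sqrt2\,|Q|/H$, so all such cells contribute $O(1)$.

For any other cell, let $B(Q)$ consist of its points within $h/(2L)$ of an end with the larger value of $f$. By (3), $|B(Q)|\ge cG(Q)$. On $B(Q)$ we have $h/2\le f-z^*_{l+1}\le3h/2$. If $p\in B(Q)\cap B(Q')$, where $Q'$ is a descendant of $Q$ subdivided at iteration $l'$, then

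$$\frac{d(Q)}{2H}\le f(p)-z^*_{l+1}\le f(p)-z^*_{l'+1}=O(d(Q')).$$

Hence almost every point lies in $O(\ln H)$ of the sets $B(Q)$, and $\Sigma=O(\ln H)$.

Finally, the subdivided cells with $\tau_+^{j+1}<d/\sqrt2\le\tau_+^j$ do not overlap. By (5) there are $O(\tau_+^{-2j}\ln H)$ of them. It remains to sum over $j$ with $\tau_+^j>\varepsilon$. $\Box$

## 3 Construction of difficult functions

We first ignore the order in which cells are chosen. For a 1-Lipschitz function $\phi$ on a cell $Q_0$, the *model subdivision* applies Partition $2^n$ to $Q_0$ and all its descendants, with

$$y=\sigma\,\frac{\phi(b)-\phi(a)}{\|b-a\|}.\tag{6}$$

A *pattern* on $Q_0$ consists of a 1-Lipschitz $\phi\ge0$ and a finite family $\mathcal F$ of non-overlapping model cells such that $\phi$ vanishes:

- on the boundary of $Q_0$;
- on every cell of $\mathcal F$;
- at one end, at least, of every ancestor of a cell of $\mathcal F$.

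Its *depth* is the largest generation in $\mathcal F$, and its *gain* is $S=\sum_{Q\in\mathcal F}d(Q)^n$. It will be shown in Section 4 that a pattern of small depth forces at least $cS\varepsilon^{-n}$ trials.

Placing further patterns on some cells of $\mathcal F$ gives a pattern again. Indeed, the added functions vanish outside the interiors of these cells, and these interiors contain no vertex of an ancestor of a cell of $\mathcal F$.

**Lemma 2.** *Follow a branch of the model subdivision. Follow also a perturbed branch, which makes the same choices of lower and upper parts but uses at each cut some $\tilde\sigma\in(0,\sigma]$ with $\sigma-\tilde\sigma\le\zeta$ in (6). Then in generation $k$ the affinely corresponding points of the two cells are within $3^k\zeta d(Q_0)$ of each other, and $|t-\tilde t|\le(3/\tau_-)^k\zeta$.*

**Proof.** Let $E_k^2=\sum_i\max\{|a_i-\tilde a_i|,|b_i-\tilde b_i|\}^2$. Corresponding points are within $E_k$. The slopes of $\phi$ along the two diagonals satisfy

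$$d|s-\tilde s|\le|sd-\tilde s\tilde d|+|\tilde d-d|\le4E_k.$$

Hence $d|t-\tilde t|\le2E_k+\zeta d/2$. Since $E_{k+1}\le E_k+d|t-\tilde t|$, induction gives $E_k\le(3^k-1)\zeta d(Q_0)/4$. It remains to use $d\ge\tau_-^kd(Q_0)$. $\Box$

The next lemma describes the effect of one small peak in the plane.

**Lemma 3.** *Let $Q$ be a rectangle with center $p$ and diagonal $d$. Let $0<\gamma\le1/8$, and let $J$ be an integer with $2^J\ge d^2/|Q|$. Put $h=\gamma2^{-J}d$ and $\phi(x)=(h-\|x-p\|)_+$. Then the open disc $B$ of radius $2h$ about $p$ lies in $Q$, and the model subdivision has the following properties.*

*(a) For $i\le J$, each edge of a cell of generation $i$ is between $2^{-i-1}$ and $2^{-i+1}$ times the parallel edge of $Q$. For $i<J$, $|y|\le\gamma$.*

*(b) Every cell of generation at most $J$ has an end outside $B$.*

*(c) For $1\le i<J$, some cell $Q_i$ of generation $i$ has $y=\sigma h/d(Q_i)$.*

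*(d) The cells of generation $J$ meeting $B$ have total area at most $30\cdot4^{-J}d^2$.*

**Proof.** The shorter edge of $Q$ is at least $|Q|/d\ge2^{-J}d\ge8h$, so $B\subset Q$.

If the bound on the edges holds in generation $i$, then $|y|\le\gamma2^{i+1-J}$ there. These numbers sum to at most $1/4$ over $i<J$. Thus the products of the factors $1\pm y$ stay in $[3/4,e^{1/4}]$, and (a) follows by induction.

All diagonals are therefore at least $2^{-J-1}d\ge4h$, which gives (b). The first cut is at $p$, and in (c) we take the cell with upper end $p$. The cells in (d) lie within $2h+2^{1-J}d\le3\cdot2^{-J}d$ of $p$. $\Box$

This $\phi$, with the cells of generation $J$ that miss $B$, is a pattern. Placing it on $Q$ will be called a *cone step*.

**Lemma 4.** *For $n=2$ and all large $k$, there is a pattern on $D$ with depth at most $k$ and gain at least $c\ln k$.*

**Proof.** Take $A\ge8$, $\gamma=1/8$ and $J=1+\lceil64\cdot510A/\sigma^2\rceil$. Consider a cone step on a cell with $d^2\le A|Q|$. By (2) and Lemma 3(c), the $J$ generations increase the sum of squared diagonals by at least

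$$(J-1)\sigma^2h^2\ge510A\,4^{-J}d^2.$$

Each discarded cell $Q'$ has $d(Q')^2\le16A|Q'|$, so discarding costs at most $480A\,4^{-J}d^2$. The net increase of $S$ is thus at least $30A\,4^{-J}d^2$, which is at least $A$ times the discarded area.

Start from $\mathcal F=\{D\}$. In each round, apply the cone step to all cells with $d^2\le A|Q|$. As long as $S\le A/4$, the total discarded area is at most $1/4$, and so is the area of the cells with $d^2>A|Q|$. The treated cells then have area at least $1/2$. Since $d^2\ge2|Q|$, the round increases $S$ by at least $30A\,4^{-J}$.

Hence $S>A/4$ after at most $4^J$ rounds, at depth at most $J4^J=e^{O(A)}$. Take $A=c\ln k$. $\Box$

In higher dimensions we keep two edges comparable and let the others become thin. Then $J$ can stay fixed, and the gain grows exponentially with the depth. For a rectangle with edges $\ell_1,\ell_2$, put $\theta=\ln(\ell_1/\ell_2)$.

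**Lemma 5.** *There are an integer $J$ and numbers $\delta_0,c_0,k_*>0$, depending only on $\sigma$, with the following property. Call a rectangle $Q$ round if $|\theta(Q)|\le2\pi/3+4^{-J}$. For every round $Q$ and every multiple $k\ge k_*$ of $J$, there is a pattern on $Q$ whose cells $Q'$ all have generation $k$ and satisfy:*

*(a) $|\theta(Q')|\le2\pi/3$ and $\chi(Q'):=2^k(|Q'|/|Q|)^{1/2}\ge e^{\delta_0k}$;*

*(b) $\sum|Q'|\chi(Q')\ge e^{\delta_0k}|Q|$;*

*(c) $\phi$ vanishes within distance $c_0\tau_-^kd(Q)$ of each $Q'$, and of at least one end of each of its ancestors.*

**Proof.** For a cell $P$ of generation $i$ put

$$V(P)=2^i|P|^{3/2},\qquad W(P)=V(P)\,\psi(\theta(P)),\qquad\psi(\theta)=1+2\cos\theta.$$

With $u=\ln\frac{1+y}{1-y}$, the sum of $W$ over the children of $P$, divided by $V(P)$, equals

$$\frac{1+3y^2}{2}\psi(\theta)+\frac{(1-y^2)^{3/2}}{4}\big(\psi(\theta+u)+\psi(\theta-u)\big)=\psi(\theta)+\Big(\frac34-\frac{\cos\theta}{2}\Big)y^2+O(y^4).$$

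So there is an absolute constant $\gamma\in(0,1/8]$ such that a cut with $|y|\le\gamma$ increases the total of $W$ by at least $y^2V(P)/5$. Choose $J$ with $(J-1)\sigma^2\gamma^2/160\ge1803$.

A round cell $P$ has $d(P)^2\le10|P|$, so a cone step can be applied to it. The cells $Q_i$ of Lemma 3(c) have $y\ge\sigma\gamma2^{i-J-1}$ and $V(Q_i)\ge4^{-i}V(P)/8$. The cuts therefore increase the total of $W$ by at least $1803\cdot4^{-J}V(P)$.

The discarded cells $P'$ have total area at most $300\cdot4^{-J}|P|$ and satisfy $W(P')\le6V(P)|P'|/|P|$. They cost at most $1800\cdot4^{-J}V(P)$. Discard also the cells with $|\theta|>2\pi/3$. Since $\theta$ changes by at most $\ln4$, these have $|\theta|<4\pi/3$, and hence $W<0$. The remaining cells satisfy

$$\sum W\ge W(P)+3\cdot4^{-J}V(P).$$

Starting from $Q$, apply this operation to all remaining cells in $k/J$ rounds. Since $W(Q)\ge-2\cdot4^{-J}V(Q)$, the total after the first round is at least $4^{-J}V(Q)$. Since $W\le3V$, every further round multiplies it by at least $1+4^{-J}$. Thus

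$$\sum|Q'|\chi(Q')\ge\tfrac13\,4^{-J}(1+4^{-J})^{k/J-1}|Q|\ge2e^{\delta_0k}|Q|$$

for small $\delta_0$ and large $k$. Deleting the cells with $\chi<e^{\delta_0k}$ gives (a) and (b).

The discs $B$ of all the cone steps miss the final cells. By Lemma 3(b), each ancestor has an end outside the disc of its own step, and this end cannot lie in the disc of any other step. Each cone has half the radius of its disc, and its height is at least $\gamma2^{-J}\tau_-^kd(Q)$. This gives (c). $\Box$

**Lemma 6.** *There is $\delta_1>0$, depending only on $\sigma$, such that for each $n\ge3$ and all large $k$ there is a pattern on $D$ with depth at most $k$ and gain at least $e^{\delta_1nk}$.*

**Proof.** Write cells as $Q\times T$ with $Q\subset\mathbb R^2$. Call such a cell *$k$-thin* if $Q$ is round and all edges of $T$ are at most $(\tau_-^2/4)^k|Q|^{1/2}$.

*The first thin cell.* On a cell $[a,b]$ with edges $(\ell,\ell,w,\dots,w)$, $w\le\ell$, and center $p$, take $\phi=(w/4-\|x-p\|)_+$. The child $[a,p]$ has $y\ge\sigma w/(2\sqrt n\,\ell)$. Keep only its child that takes the upper part in the first two coordinates and the lower part in the others. This cell is at distance at least $w/4$ from $p$, so we have a pattern.

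The ratio $w/\ell$ has been multiplied by $(1-y)/(1+y)$. Under repetition it tends to zero, since otherwise $y$ would be bounded away from zero. Starting from $D$, we thus obtain a $k_0$-thin cell, where $k_0$ is a fixed multiple of $J$, large enough for all that follows.

*One stage.* Let $Q\times T$ be $k$-thin, where $k\ge k_0$ is a multiple of $J$, and let $w$ be the shortest edge of $T$. Take the least $m\ge2$ with $2^{-m}d(Q)\le w/4$. Divide $Q$ into $4^m$ equal rectangles similar to $Q$, and place the pattern of Lemma 5 on each. This gives a function $\phi_0\le w/4$ on $Q$. Define

$$\phi(x,x')=\min\{\phi_0(x),\operatorname{dist}(x',\partial T)\},\qquad x\in Q,\ x'\in T.$$

During the first $m$ generations, $\phi$ vanishes at all ends and the cuts are central. Keep the resulting cells $Q^\circ\times T^\circ$ for which $T^\circ$ lies in the box concentric with $T$ and of half its size. They form a fraction $2^{-(n-2)}$ of all cells, and $\phi=\phi_0$ on them.

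During the next $k$ generations, the planar factor of a descendant $\tilde Q\times\tilde T$ is cut according to (6) with $\tilde\sigma=\sigma d(\tilde Q)/d(\tilde Q\times\tilde T)$. Here

$$\sigma-\tilde\sigma\le d(\tilde T)/d(\tilde Q)\le\sqrt n\,(\tau_-/4)^k.$$

By Lemma 2, the planar cells move by at most $\sqrt n(3/4)^k\tau_-^kd(Q^\circ)$, and the ratios $t$ change by at most $\sqrt n(3/4)^k$.

Fix a cell $Q'$ of the planar pattern on $Q^\circ$, and let $t_0,\dots,t_{k-1}$ be the model ratios along its ancestry. There are $2^{k(n-2)}$ descendants making the same planar choices. By Lemma 5(c), they and their ancestors satisfy the vanishing conditions of a pattern. Their planar edges equal those of $Q'$ up to factors $1+o(1)$, uniformly as $k\to\infty$, so their planar factors are round.

Up to such a factor, each other edge is the parallel edge of $T^\circ$ times a product of $k$ numbers $t_i$ or $1-t_i$. The $2^k$ possible products sum to one, so at least half of them are at most $2^{1-k}$. Keep the descendants for which this holds in all $n-2$ directions. There are at least $2^{(k-1)(n-2)}$ of them.

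In a kept cell, the edges of $\tilde T$ are at most $3e^{-\delta_0k}(\tau_-^2/4)^k|\tilde Q|^{1/2}$, by Lemma 5(a). Hence it is $k'$-thin, where $k'$ is the least multiple of $J$ with

$$k'\ge qk,\qquad q=1+\frac{\delta_0}{2\ln(4/\tau_-^2)}.$$

Central cuts preserve the sum of $|\tilde Q|^{n/2}$ over the cells. So the whole stage multiplies this sum by at least

$$\frac12\,4^{-(n-2)}\sum_{Q'}\frac{|Q'|}{|Q^\circ|}\chi(Q')^{n-2}\ge4^{-n}e^{\delta_0(n-2)k}\ge e^{\delta_0nk/4}.$$

*Iteration.* Apply stages to all kept cells, with $k_{i+1}=k_i'$. After stage $i$ the gain is at least $c\,e^{\delta_0nk_i/4}$, because $d(\tilde Q\times\tilde T)\ge|\tilde Q|^{1/2}$.

Central cuts do not change shapes. Hence before stage $i$ the ratios of edges are $O(\tau_-^{-(k_0+\dots+k_{i-1})})$, and this stage has

$$m\le O(1)+k_i\log_2(1/\tau_-)/(q-1).$$

The $k_i$ grow geometrically. For large $i$, the total depth is therefore at most $k_i$ times a constant depending only on $\sigma$. Since $k_{i+1}\le2qk_i$, the lemma follows. $\Box$

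## 4 Worst-case comparison

The goal of this section is to transfer the patterns to the actual algorithm, with its adaptive estimates and its order of choosing cells.

Put $p^0=(3/4,\dots,3/4)$ and $D'=[1/2,1]\times[0,1/2]^{n-1}$. Choose any family of non-overlapping dyadic cubes $P=v+2^{-m}D\subset D'$, and assign to each a pattern on $D$ with function $\phi_P$. Define

$$f(x)=\begin{cases}L2^{-m}\phi_P(2^m(x-v)),&x\in P,\\ L\,(1/4-\|x-p^0\|)_+,&\text{outside the chosen cubes}.\end{cases}\tag{7}$$

This function is $L$-Lipschitz, nonnegative, and zero on $[0,1/2]^n$. Put

$$\alpha=\Big(3+\frac{\ln3}{\ln(1/\tau_+)}\Big)^{-1},\qquad\beta=\frac{\alpha}{2\log_2(1/\tau_-)},\qquad m_j=\lceil(1-\alpha)j\rceil.$$

**Lemma 7.** *Let $2^{-j-1}<\varepsilon\le2^{-j}$, where $j$ exceeds a constant independent of the function (7). Suppose that a chosen cube $P$ has edge $2^{-m_j}$ and carries a pattern of depth at most $\beta j$ and gain $S$. Then the algorithm with Partition $2^n$ makes at least $cS|P|\varepsilon^{-n}$ subdivisions inside $P$.*

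**Proof.** Write $m=m_j$. By (1), whenever the chosen cell has diagonal at most $d$, all current cells $Q=[a,b]$ satisfy

$$c_-d(Q)-\min\{f(a),f(b)\}\le c_+d.\tag{8}$$

In particular, those with a zero of $f$ at an end have $d(Q)\le\Lambda d$. The function vanishes at the vertices of all dyadic ancestors of $P$. These are therefore cut at their centers before the algorithm stops, and $P$ becomes a cell.

Consider an iteration $l$ at which a cell inside $P$ is chosen, and apply (8) with $d=2^{-m}\sqrt n$. First, $[0,1/2]^n$ already consists of at least $c2^{mn}$ cells, so $C/l=O(2^{-m})$. Second, $[1/2,1]^n$ has been cut at $p^0$. The current cell with upper end $p^0$ has diagonal less than $1/4$, since otherwise $f$ would vanish at its lower end, contrary to (8). Its slope is $L$, so $\nu_l=L$. Thus all cuts inside $P$ are perturbed model cuts with $\zeta=O(2^{-m})$.

Rescale $P$ to $D$. Put $\eta=2^m\varepsilon=\Theta(2^{-\alpha j})$ and $d_0=4\Lambda\sqrt n\,\eta$. Let $\mathcal T$ consist of the model cells with diagonal at least $d_0$ that belong to $\mathcal F$ or are ancestors or descendants of its cells. The cells of $\mathcal F$ have diagonals at least $\tau_-^{\beta j}=2^{-\alpha j/2}\ge d_0$, and all model cuts inside them are central. Hence $\mathcal T$ has at least

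$$S(2d_0)^{-n}=cS|P|\varepsilon^{-n}$$

elements.

The generation $k$ of a cell of $\mathcal T$ satisfies $\tau_+^k\ge\eta$. By Lemma 2 and the choice of $\alpha$, its actual counterpart, once created, is displaced by $O(3^k2^{-m})=O(\eta^2)$. The model cell has a zero of $\phi_P$ at an end. If the counterpart were still current when the algorithm stops, (8) would give

$$c_-d_0-O(\eta^2)\le c_+\sqrt n\,\eta=c_-d_0/4,$$

which is impossible for large $j$. By induction on the generation, all counterparts are created and subdivided. $\Box$

**Theorem 4.** *The following holds for local tuning and for the global estimate, for all admissible parameters.*

*(a) If $n=2$, then $N_P(\varepsilon)=\Theta(\varepsilon^{-2}\ln\ln(1/\varepsilon))$.*

*(b) There is $\delta>0$, depending only on $\hat r$, such that for each $n\ge3$ some $L$-Lipschitz function $f$ satisfies*

$$N_P(f,\varepsilon)\ge\varepsilon^{-(1+\delta)n}$$

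*for all sufficiently small $\varepsilon$.*

**Proof.** For (a), tile $D'$ with cubes of edge $2^{-m_j}$ and give each the pattern of Lemma 4 with $k=\lfloor\beta j\rfloor$. Lemma 7 yields at least $c\varepsilon^{-2}\ln j$ subdivisions. The upper bound is Theorem 3.

For (b), take for every large $j$ all dyadic cubes of edge $2^{-m_j}$ contained in the slab

$$\{x\in D':\ 1/(j+1)\le x_n\le1/j\}.$$

Their total volume is at least $cj^{-2}$. Give them the pattern of Lemma 6 with $k=\lfloor\beta j\rfloor$. All the slabs together define one function (7). For $2^{-j-1}<\varepsilon\le2^{-j}$, Lemma 7 gives

$$N_P(f,\varepsilon)\ge cj^{-2}e^{\delta_1n\lfloor\beta j\rfloor}\varepsilon^{-n}.$$

Since $\ln2<1$, we can take $\delta=\delta_1\beta$. $\Box$

The functions (7) attain their minimum at the first trial point. The following corollary shows that the loss is nevertheless not caused by the stopping rule.

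**Corollary 1.** *For every small $\varepsilon$ there is an $L$-Lipschitz function on which Partition $2^n$, run without stopping, finds no value below $f^*+L\varepsilon/4$ during its first $c\varepsilon^{-2}\ln\ln(1/\varepsilon)$ trials if $n=2$, or its first $\varepsilon^{-(1+\delta)n}$ trials if $n\ge3$.*

**Proof.** When the run in the proof of Theorem 4 stops, $[0,1/2]^n$ is tiled by cubes of edge greater than $\varepsilon/2$ with no interior trial points. Let $p$ be the center of one of them, and subtract $L(\varepsilon/4-\|x-p\|)_+$ from $f$. The function remains $L$-Lipschitz and all executed trials are unchanged, while its minimum becomes $-L\varepsilon/4$. $\Box$

The results for the value $\hat r=4$ used in [4] are collected in Table 1.

**Table 1.** Worst-case number of trials

| Dimension | Uniform grid and Bisection | Partition $2^n$ |
|---|---|---|
| $n=2$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2}\ln\ln(1/\varepsilon))$ |
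| $n\ge3$ | $\Theta(\varepsilon^{-n})$ | between $\varepsilon^{-(1+\delta)n}$ and $O(\varepsilon^{-1.475n})$ |

Thus Bisection has the optimal order and Partition $2^n$ does not. The gap is not removed by local tuning, by larger reliability parameters, or by storing trials to avoid repeated evaluations. It appears for every finite $\hat r$, whereas exactly central cuts produce only cubes and need $O(\varepsilon^{-n})$ trials.

These results are asymptotic and do not account for the particular ratios observed in [4]. The value of $\delta$ given by the proof is very small, and the exact exponent for $n\ge3$ is not determined here.
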